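# How Well Must One Predict to Recover a Boltzmann Machine?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each visible unit of a Restricted Boltzmann Machine (RBM) is predicted from the others by a two-layer network. Goel, Klivans and Koehler showed how to learn these networks when the visible and hidden units have bounded $\ell_1$ norms $\lambda_1,\lambda_2$. We ask how accurate the networks must be before they determine the distribution. If $\lambda_1\lambda_2\le1$, inverse polynomial excess loss is enough. For all $\lambda_1\lambda_2>1$, the answer is $n^{-\Theta(\log n)}$.

This leads to a quasi-polynomial time algorithm that learns every norm-bounded RBM in total variation, with no assumption on degrees, signs, nondegeneracy or mixing. It uses $n^{O(\log n)}$ samples. Under a standard cryptographic assumption, every quasi-polynomial time learner that outputs an energy function needs $n^{\Omega(\log n)}$ samples, although $\tilde O(n^2)$ suffice information-theoretically. Our main tool is an algorithm that learns a two-layer network on the entire hypercube from any input distribution whose bits are mildly unpredictable.

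## 1 Introduction

A common way to fit a high-dimensional distribution is to predict each coordinate from the rest. This avoids the partition function, and it underlies both pseudolikelihood estimation [Bes75] and the modern algorithms for Ising models [KM17]. For Ising models of bounded $\ell_1$ width, inverse polynomial prediction error determines the distribution, whether or not the model mixes rapidly.

Latent variables complicate the picture because they create interactions of every order. We study the Restricted Boltzmann Machine, whose visible units $x\in\{\pm1\}^n$ have law

$$P(x)\propto e^{F(x)},\qquad F(x)=\langle b,x\rangle+\sum_j\log\cosh\big(h_j+\langle W_j,x\rangle\big).$$

Here $W_j$ is column $j$ of the weight matrix, and the number of hidden units $j$ is arbitrary. We call $F$ the *energy*. Following Goel, Klivans and Koehler [GKK20], the RBM is *$(\lambda_1,\lambda_2)$-bounded* if

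$$|b_i|+\sum_j|\tanh W_{ij}|\le\lambda_1\ \text{ for all } i,\qquad \|W_j\|_1\le\lambda_2\ \text{ for all } j.$$

They proved that the optimal predictor of a visible unit is a two-layer network, and that these norm bounds suffice to learn it. Their passage from the networks back to the distribution needs more. It assumes that all two-hop neighbors are nondegenerate, and its cost is exponential in the two-hop degree, which can be $n-1$. Other approaches require ferromagnetic weights bounded away from zero [BKMM19, Goe20], or take time exponential in the hidden degree [KM17].

So the norms control prediction, but it was not known whether they control the way back. The obvious attempt fails. Truncating a network at degree $D$ costs an error $e^{-\Omega(D)}$, while a degree $D$ polynomial can be $n^{\Omega(D)}$ times larger at a rare input than on the data. Raising $D$ only makes the product worse.

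In this paper we show that the norms do control the way back, and we find the price. Section 2 proves an extrapolation inequality for two-layer networks and uses it to determine the prediction accuracy that an RBM requires. Section 3 gives the consequences for distribution learning. For a small constant total variation error, the results are as follows.

| | $\lambda_1\lambda_2\le1$ | $\lambda_1\lambda_2>1$ |
|---|---|---|
| Excess loss that determines the RBM | $\Omega(1/n)$ | $n^{-\Theta(\log n)}$ |
| Samples, unlimited time | $\tilde O(n^2)$ | $\tilde O(n^2)$ |
| Samples, quasi-polynomial time | $n^{O(1)}$ | $n^{\Theta(\log n)}$ |

Only the lower bound in the bottom right entry uses a hardness assumption.

## 2 Recovering RBMs via Extrapolation of Feedforward Networks

Throughout, $\lambda_1,\lambda_2>0$ and the parameter $\gamma$ below are fixed, and all constants may depend on them. We identify a function on $\{\pm1\}^n$ with its multilinear extension. We write $\|g\|_\infty$ for the maximum of $|g|$ on the cube, and set $\partial_iF(x)=\frac12\big(F(x^{i\to+1})-F(x^{i\to-1})\big)$.

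**The prediction networks.** Let $f_\beta(y)=\beta^{-1}\tanh^{-1}(\beta\tanh y)$ and $f_0=\tanh$. These activations are 1-Lipschitz. By [GKK20, Theorem 1], $\mathbb E[X_i\mid X_{\sim i}]=\tanh\partial_iF(X)$, where

$$\partial_iF(x)=b_i+\sum_j\tanh(W_{ij})\,f_{|\tanh W_{ij}|}\Big(h_j+\sum_{k\ne i}W_{kj}x_k\Big).\tag{1}$$

Accordingly, a *bounded network* is a function $v(x)=w_0+\sum_jw_jf_{\beta_j}(h_j+\langle W_j,x\rangle)$ with

$$\sum_{j\ge0}|w_j|\le\lambda_1,\qquad \|W_j\|_1\le\lambda_2,\qquad 0\le\beta_j\le\tanh\lambda_2.$$

Put $B=\lambda_1(1+\lambda_2)$. Since $y\le(1+y)\tanh y$ for $y\ge0$, bounded networks satisfy $\|v\|_\infty\le B$, and bounded RBMs satisfy $|b_i|+\sum_j|W_{ij}|\le B$.

A distribution is *$\gamma$-unbiased* [KM17] if each bit takes each value with probability at least $\gamma$, conditionally on any values of the other bits. Marginals inherit this property. Bounded RBMs have it with $\gamma=e^{-2B}/2$.

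**An extrapolation inequality.** Let $\mathcal A(M,a)$ be the set of functions $g=\sum_{k\ge0}g_k$ with $\deg g_k\le k$ and $\|g_k\|_\infty\le Me^{-ak}$. Bounded networks lie in such a class with constant $M$ and $a$ (Lemma 2). A function in this class that is very small on the data is small everywhere.

**Theorem 1.** *There are $C,c>0$, depending only on $a$ and $\gamma$, such that for all $n\ge2$, all $\gamma$-unbiased $\mu$ and all $g\in\mathcal A(M,a)$,*

$$\|g\|_\infty\le CM\left(\frac{\mathbb E_\mu|g|}{M}\right)^{c/\log n}.$$

*Proof.* Scale so that $M=1$, and let $\xi=\mathbb E_\mu|g|$. Fix a point $x$ of the cube and define, for $z\in\mathbb C$,

$$\varphi(z)=\mathbb E_{X\sim\mu}\,g\big((1-z)X+zx\big).$$

Our goal is to bound $\varphi(1)=g(x)$.

First, $\varphi$ is bounded near $[0,1]$. The contribution of $g_k$ is a polynomial of degree at most $k$ that is bounded by $e^{-ak}$ on $[0,1]$. Let $\mathcal E$ be the interior of the Bernstein ellipse with foci $0,1$ and parameter $e^{a/2}$. By Bernstein's inequality (Appendix B.1), this contribution is at most $e^{-ak/2}$ on $\mathcal E$. Hence $|\varphi|\le K:=(1-e^{-a/2})^{-1}$ on $\mathcal E$.

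Second, $\varphi$ is small near $0$. By multilinearity,

$$\varphi(z)=\sum_{T\subseteq[n]}z^{|T|}(1-z)^{n-|T|}\,\mathbb E\,g(x_T,X_{\sim T}).$$

Unbiasedness gives $\Pr[X_T=x_T\mid X_{\sim T}]\ge\gamma^{|T|}$, so $\mathbb E|g(x_T,X_{\sim T})|\le\gamma^{-|T|}\xi$. Therefore

$$|\varphi(z)|\le\big(|1-z|+|z|/\gamma\big)^n\xi\le e\xi\qquad\text{for }|z|\le\gamma/(2n).$$

To combine the two bounds, let $\psi$ map the unit disc conformally onto $\mathcal E$ with $\psi(0)=0$. Put $r_0=|\psi^{-1}(1)|<1$ and $d=\operatorname{diam}\mathcal E$; both depend only on $a$. The Schwarz lemma gives $|\psi(\zeta)|\le d|\zeta|$. Thus $r_1=\gamma/(2dn)$ is less than $r_0$, and $|\varphi\circ\psi|\le e\xi$ on the circle of radius $r_1$. Hadamard's three circles theorem yields

$$|g(x)|\le(e\xi)^\alpha K^{1-\alpha},\qquad\alpha=\frac{\log(1/r_0)}{\log(1/r_1)}\in\Big[\frac c{\log n},1\Big].$$

Since $\xi\le K$ and $K\ge1$, this is at most $eK\xi^{c/\log n}$. ∎

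**Learning a network on the whole cube.** To apply Theorem 1 to a learned predictor, we must keep the predictor inside $\mathcal A(M,a)$. Bounds on $\|g_k\|_\infty$ are hard to check in general, but for networks they have short sum-of-squares proofs. Adding these proofs as constraints to the regression of [GKK20] gives the following.

**Theorem 2.** *Let $X$ be $\gamma$-unbiased, and let $Y\in\{\pm1\}$ satisfy $\mathbb E[Y\mid X]=\tanh v(X)$ for a bounded network $v$. Let $\epsilon\le1/2$. From $m=n^{O(\log(1/\epsilon))}\log(2/\delta)$ samples one can compute a polynomial $\hat v$ of degree $D=O(\log n\,\log(1/\epsilon))$ such that $\|\hat v-v\|_\infty\le\epsilon$ with probability at least $1-\delta$. The runtime is $\mathrm{poly}(m,n^D)$.*

Both exponents have the right order, even for $\tanh$ networks.

**Theorem 3.** *There is $\epsilon_0>0$ such that the following holds for $\gamma=0.4$, large $n$, and $e^{-n^{1/20}}\le\epsilon\le\epsilon_0$. In the setting of Theorem 2, any algorithm that achieves $\|\hat v-v\|_\infty\le\epsilon$ with probability $2/3$ needs $n^{\Omega(\log(1/\epsilon))}$ samples. If sparse parity with noise is hard (Assumption 1), producing a circuit for $\hat v$ takes time $n^{\Omega(\log n\,\log(1/\epsilon))}$.*

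**From predictors to the distribution.** For distributions $P,Q$ on the cube, let

$$\mathcal L(P,Q)=\sum_{i=1}^n\mathbb E_{X\sim P}\,\mathrm{KL}\big(P(X_i=\cdot\mid X_{\sim i})\,\big\|\,Q(X_i=\cdot\mid X_{\sim i})\big).$$

This is the total excess logistic loss of the predictors of $Q$ on data from $P$. The next theorem answers our question.

**Theorem 4.** *Let $P,Q$ range over $(\lambda_1,\lambda_2)$-bounded RBMs with $n\ge3$ visible units.*

*(a) If $\lambda_1\lambda_2\le1$, then $\mathrm{TV}(P,Q)^2\le Cn\,\mathcal L(P,Q)$.*

*(b) For all $\lambda_1,\lambda_2$, we have $\|\log(P/Q)\|_\infty\le Cn\,\mathcal L(P,Q)^{c/\log n}$. In particular, $\mathcal L(P,Q)\le n^{-C'\log(n/\epsilon)}$ implies $\mathrm{TV}(P,Q)\le\epsilon$.*

*(c) Suppose $\lambda_1\lambda_2>1$, $n$ is large and $e^{-n^{1/20}}\le\epsilon\le1/4$. Then there are $P,Q$ with nonnegative weight matrices such that $\mathrm{TV}(P,Q)\ge\epsilon$ and $\mathcal L(P,Q)\le n^{-c'\log(n/\epsilon)}$.*

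The machines in (c) have two phases. Their energies differ by a function that takes different values on the two phases and is flat to order $\log(n/\epsilon)$ at each. The phases therefore receive different probabilities, while the predictors hardly change.

## 3 Distribution Learning for Norm-Bounded RBMs

As in [KM17, GKK20], a learner outputs an energy $\hat F$, which represents the distribution $\hat P\propto e^{\hat F}$.

**Theorem 5.** *Let $P$ be a $(\lambda_1,\lambda_2)$-bounded RBM and let $\epsilon\le1/2$. The following can be achieved with probability at least $0.99$.*

*(a) For all $\lambda_1,\lambda_2$, one can find a polynomial $\hat F$ with $\|\log(\hat P/P)\|_\infty\le\epsilon$, using $n^{O(\log(n/\epsilon))}$ samples and time $n^{O(\log n\,\log(n/\epsilon))}$.*

*(b) If $\lambda_1\lambda_2\le1$, one can find a polynomial $\hat F$ with $\mathrm{TV}(\hat P,P)\le\epsilon$, using $(n/\epsilon)^{O(1)}$ samples and time $n^{O(\log(n/\epsilon))}$.*

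Theorem 4(c) suggests that methods based on prediction cannot improve the sample bound in (a). Our last result shows that no other efficient method can, even though far fewer samples contain the necessary information.

**Theorem 6.** *(a) Maximum likelihood learns bounded RBMs to total variation $\epsilon$, with probability $0.99$, from $O(n^2\log n/\epsilon^4)$ samples.*

*(b) Suppose $\lambda_1\lambda_2>1$ and SXDH is subexponentially hard (Assumption 2). Then there is $c>0$ such that no algorithm using $n^{c\log n}$ samples and time $2^{n^c}$ learns all $(\lambda_1,\lambda_2)$-bounded RBMs to total variation $1/20$ with probability $2/3$. This holds even if $\hat F$ may be an arbitrary circuit.*

Part (a) is a routine generalization bound, included to exhibit the gap.

## 4 Discussion: Relation to Earlier Work

**Learning RBMs.** We take the formula (1), the polynomial approximation of $f_\beta$ and the $\ell_1$-constrained regression from [GKK20]. The guarantees of [BKMM19, Goe20, BB20] rest on combinatorial sparsity. To our knowledge, Theorem 5(a) is the first subexponential algorithm for the whole norm-bounded class.

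Theorem 16 of [GKK20] gives an $n^{\Omega(d)}$ lower bound for degenerate RBMs of hidden degree $d$. That construction uses $2^{d\log d}$ disjoint copies of a gadget, so it has $d=o(\log n)$ and is consistent with our bound.

**Pseudolikelihood.** It is known that functional inequalities convert conditional errors into global ones, and that multimodality obstructs this [KHR23, AJKPV24]. Theorem 4(a) is an instance of that principle and serves to locate the threshold. Daskalakis, Kandiros and Yao [DKY25] give refined total variation bounds for pairwise models. Kumar et al. [KZNMH26] identify locally indistinguishable phases as an obstacle to learning from local statistics. Parts (b) and (c) of Theorem 4 determine how indistinguishable such phases can be under a norm bound.

**Extrapolation.** The three circles method is classical. Related uses appear in population recovery [MS13], numerical extrapolation [DT19] and Barvinok's interpolation method [Bar16]. Transfer inequalities for low-degree polynomials appear in [KZZ24], and [KM17] recovers polynomials of bounded degree under unbiased distributions. Theorem 1 needs no bound on the degree.

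**Hardness.** Cryptographic gaps in sample complexity go back to [DGR99]. Using phases as logical spins follows Sly [Sly10]. Related gadgets give hardness of identity testing for RBMs [BCŠV20] and of learning to sample from Ising models [RV26]. Hiding the dimension of a subspace under SXDH is standard in pairing-based cryptography [CLLWW12]. Our new ingredient is Lemma 6, which builds a flat switch from hidden units.

**Limitations.** We have not optimized the dependence on $\lambda_1,\lambda_2$. Theorem 6(b) does not cover learners that output only a sampler. The inputs in the time bound of Theorem 3 are not drawn from a bounded RBM, so for RBMs with $\lambda_1\lambda_2>1$ the optimal runtime remains between $n^{\Omega(\log n)}$ and $n^{O(\log^2n)}$.

## A Guide to the Appendix

**Appendix B** treats networks. It constructs the sum-of-squares certificates and proves Theorems 2 and 3.

**Appendix C** proves the upper bounds for RBMs: Theorems 4(a), 4(b), 5 and 6(a).

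**Appendix D** builds RBMs whose phase weights are hidden from prediction, and proves Theorems 4(c) and 6(b).

## B Uniform Guarantees for Feedforward Networks

### B.1 Preliminaries: Polynomials and Logistic Regression

The Bernstein ellipse of $[-1,1]$ with parameter $\varrho>1$ is the image of $|z|=\varrho$ under $z\mapsto(z+z^{-1})/2$. For other intervals it is defined by an affine change of variable. We use two classical results of Bernstein.

- A degree $k$ polynomial bounded by $1$ on the interval is bounded by $\varrho^k$ inside the ellipse.
- A function that is analytic and bounded by $M$ inside the ellipse is within $2M\varrho^{-k}/(\varrho-1)$ of a degree $k$ polynomial on the interval.

Lemmas 7–9 of [GKK20] show that $f_\beta$ is analytic with $|f_\beta'|\le2$ on the strip $|\operatorname{Im}z|\le\pi/4$. They deduce that, for every $h$, the function $f_\beta(h+\cdot)$ is within $M_0e^{-ak}$ of a degree $k$ polynomial on $[-\lambda_2,\lambda_2]$, where

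$$M_0=4\lambda_2(1+2\lambda_2),\qquad e^a=1+1/(2\lambda_2).$$

Let $\|g\|_{\rm coef}$ be the sum of the absolute values of the coefficients of $g$. The logistic loss $\log(1+e^{-2g(x)y})$ has two standard properties.

**(L1)** If $\mathbb E[Y\mid X]=\tanh v(X)$, the excess loss of $g$ is the expected KL divergence between the true and predicted laws of $Y$. It is at most $\frac12\mathbb E(g-v)^2$. If $|g|,|v|\le B'$, it is at least $\frac12\operatorname{sech}^2(B')\,\mathbb E(g-v)^2$.

**(L2)** With probability $1-\delta$ over $m$ samples, the empirical and true losses differ by $O\big(R\sqrt{(D\log n+\log(2/\delta))/m}\big)$, simultaneously for all $g$ with degree at most $D$ and $\|g\|_{\rm coef}\le R$ [SB14, Chapter 26].

### B.2 Certifying that a Network Is Bounded

Fix a degree $D$. Write $|g|\preceq M$ if each of $M+g$ and $M-g$ agrees on the cube with a sum of squares of polynomials of degree at most $D+2$. This implies $\|g\|_\infty\le M$. It is a semidefinite constraint of size $n^{O(D)}$ on the pair $(g,M)$, and it obeys the triangle inequality.

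**Lemma 1.** *Let $\|w\|_1\le L$, and let $p$ be a univariate polynomial of degree $k\le D$ with $|p|\le M$ on $[-L,L]$. Then $g(x)=p(\langle w,x\rangle)$ satisfies $|g|\preceq M$ and $\|g\|_{\rm coef}\le3^{k+1}M$.*

*Proof.* The case $L=0$ is trivial, so scale to $L=1$. By the Markov–Lukács theorem, $M\pm p(s)=\sigma_0(s)+(1-s^2)\sigma_1(s)$, where $\sigma_0,\sigma_1$ are sums of squares and both terms have degree at most $k+1$. On the cube,

$$1\pm\langle w,x\rangle=1-\|w\|_1+\tfrac12\sum_l|w_l|\big(1\pm\operatorname{sgn}(w_l)x_l\big)^2.$$

Substituting $s=\langle w,x\rangle$ proves the first claim. For the second, the Chebyshev coefficients of $p$ are at most $2M$ in absolute value. The three-term recurrence gives $\|T_l(\langle w,x\rangle)\|_{\rm coef}\le3^l$. ∎

**Lemma 2.** *Let $M=B+\lambda_1M_0(1+e^a)$. Every bounded network $v$ has approximations $v_k$ of degree at most $k$ such that $\|v-v_k\|_\infty\le Me^{-ak}$ and, with $v_{-1}=0$ and any $D\ge k$,*

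$$|v_k-v_{k-1}|\preceq Me^{-ak},\qquad\|v_k\|_{\rm coef}\le3^{k+1}M.$$

*In particular, $v\in\mathcal A(M,a)$.*

*Proof.* Replace each activation by its degree $k$ approximation from B.1. On $[-\lambda_2,\lambda_2]$, these approximations are bounded by $1+\lambda_2+M_0$, and consecutive ones differ by at most $M_0(1+e^a)e^{-ak}$. Apply Lemma 1 to each hidden unit and sum with weights $|w_j|$. ∎

### B.3 Proof of Theorem 2

Let $\xi=n^{-C_*\log(1/\epsilon)}$ for a large constant $C_*$. Choose $D=O(\log(1/\xi))$ with $Me^{-aD}\le\xi$.

> **Algorithm CertifiedRegression.** Minimize the empirical logistic loss, to accuracy $\xi$, over $g=\sum_{k\le D}g_k$ subject to $\deg g_k\le k$, $\;|g_k|\preceq Me^{-ak}$ and $\|g\|_{\rm coef}\le3^{D+1}M$. Return the solution $\hat v$.

This is a convex program of size $\mathrm{poly}(m,n^D)$. Its variables are bounded, because the trace of a Gram matrix is the uniform mean of the function it represents. The ellipsoid method therefore solves it in polynomial time, up to exponentially small constraint violations. These affect only constants, and we ignore them here and in C.2.

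By Lemma 2, $v_D$ is feasible, and by (L1) its excess loss is at most $\xi$. Since $3^D=\xi^{-O(1)}$, (L2) shows that $m=\xi^{-O(1)}\log(2/\delta)$ samples make the excess loss of $\hat v$ at most $O(\xi)$. Both $v$ and $\hat v$ are bounded by a constant, so (L1) gives $\mathbb E|\hat v-v|=O(\sqrt\xi)$.

Finally, $\hat v-v\in\mathcal A(2M,a)$. Theorem 1 gives $\|\hat v-v\|_\infty\le C\xi^{c/\log n}=C\epsilon^{cC_*}$, with $C,c$ independent of $C_*$. This is at most $\epsilon$ when $C_*$ is large. ∎

### B.4 Matching Lower Bounds

Write $\chi_S(x)=\prod_{i\in S}x_i$. We use the hardness assumption of [GKK20] at noise rate $1/4$, with the label written as the last coordinate.

**Assumption 1 (sparse parity with noise).** For $k\le\sqrt n$, it takes time $n^{\Omega(k)}$ to distinguish uniform samples from samples of density $1+\frac12\chi_S$ on $\{\pm1\}^n$. Here $S$ is an unknown set of size $k$ that contains the last coordinate.

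Let $q_k(u)=T_k(u+3)$, where $T_k$ is the Chebyshev polynomial. Its roots $-\zeta_1,\dots,-\zeta_k$ lie in $(-4,-2)$, and $|q_k'(-\zeta_j)|\ge k$. Also $1\le q_k\le8^k$ on $[-1,1]$.

**Lemma 3.** *If $\deg r<k$, then $(r/q_k)(\tanh y)=w_0+\sum_{j=1}^kw_j\tanh(h_j+y)$ for some $h_j,w_j$ with $\sum_{j\ge0}|w_j|\le\max_{[-4,-2]}|r|$.*

*Proof.* The residues of $r/q_k$ have total absolute value at most $\max_{[-4,-2]}|r|$. If $\tanh h_j=1/\zeta_j$, then

$$\frac1{\tanh y+\zeta_j}=\frac{\zeta_j-\tanh(h_j+y)}{\zeta_j^2-1}.$$

The right side has total weight $1/(\zeta_j-1)\le1$. Sum over the partial fractions. ∎

*Proof of Theorem 3.* We use two networks obtained from Lemma 3. Below, $C\ge2$ is a sufficiently large constant.

*A flat network.* Let $s$ be the average of the first $\lfloor n/2\rfloor$ coordinates and let $u=\tanh(\lambda_2s)$. For $t\ge1$, the function

$$\psi(s)=\tfrac{\lambda_1}2\,4^{-t}\,u^t/q_{t+1}(u)$$

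is a network of outer weight at most $\lambda_1/2$, and $\psi(1)\ge C^{-t}$. Choose $t=\lfloor\log(1/(3\epsilon))/\log C\rfloor$, so that $\psi(1)\ge3\epsilon$.

Call $x$ *typical* if $|s|\le n^{-1/4}$. A uniform point is atypical with probability at most $2e^{-\sqrt n/5}$. At typical points $|\psi|\le n^{-t/5}$.

For uniform $X$, the laws of one sample under $v=0$ and $v=\psi$ thus differ by $n^{-\Omega(t)}$ in total variation. An $\epsilon$-accurate learner distinguishes the two cases at the all-ones point. This proves the sample bound.

*A parity network.* For $|S|=k$, the quantity $\tanh(\frac{\lambda_2}k\sum_{i\in S}x_i)$ takes values $u_0<\dots<u_k$ with $|u_j-u_l|\ge c|j-l|/k$. Let $r$ be the polynomial of degree at most $k$ with $r(u_j)=(-1)^{k-j}q_{k+1}(u_j)$. Lagrange's formula gives

$$\max_{[-4,-2]}|r|\le8^{k+1}\sum_{j=0}^k\frac{(5k/c)^k}{j!\,(k-j)!}\le C^k.$$

So $\chi_S$ is a network of outer weight at most $C^k$.

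*Hiding the first network behind the second.* Let $\kappa=10n^{-t/5}$ and $k=\lfloor t\log n/(10\log C)\rfloor$. Let $S$ be a set of $k$ coordinates in the second half, including the last one. For large $n$, the function $v=\psi(s)-\kappa\chi_S$ is a bounded network and $v(1,\dots,1)>2\epsilon$.

Give $X$ the density $1+\beta(s)\chi_S$, where $\beta=\sinh(2\psi)/\sinh(2\kappa)$ at typical points and $\beta=0$ elsewhere. Then $|\beta|\le1/10$, so $X$ is $0.4$-unbiased. At typical points,

$$(1+\beta)\tanh(\psi-\kappa)+(1-\beta)\tanh(\psi+\kappa)=0.$$

Hence the joint density of $(X,Y)$ at those points is

$$(1+\beta\chi_S)\big(1+y\tanh(\psi-\kappa\chi_S)\big)=1+\beta'(s,y)\chi_S,$$

where $|\beta'|\le1/2$ and $\beta'$ does not depend on $S$. Set $\beta'=0$ at atypical points.

Given a sample $z$ for the parity problem in dimension $\lceil n/2\rceil$, draw $y$ and the first half of $x$ uniformly. With probability $2|\beta'|$, let the second half be $z$ with its last coordinate multiplied by $\operatorname{sgn}\beta'$. Otherwise draw the second half uniformly.

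If $z$ is uniform, this simulates uniform $X$ with $v=0$. If $z$ has density $1+\frac12\chi_S$, it simulates the model above up to total variation $2e^{-\sqrt n/5}$. That error is negligible over $n^{O(k)}$ samples. Testing whether $\hat v(1,\dots,1)>\epsilon$ therefore solves the parity problem, so the learner takes time $n^{\Omega(k)}$. ∎

## C From Networks to the RBM Distribution

### C.1 Arbitrary Temperature

*Proof of Theorem 4(b).* Let $F,G$ be the energies of $P,Q$. By (L1), $\mathbb E_P(\partial_iF-\partial_iG)^2\le C\mathcal L(P,Q)$. By (1) and Lemma 2, $\partial_iF-\partial_iG\in\mathcal A(2M,a)$. Theorem 1 gives

$$\|\partial_i(F-G)\|_\infty\le C\mathcal L(P,Q)^{c/\log n}.$$

Changing one coordinate at a time, the oscillation of $F-G$ is at most $2n$ times this. The function $\log(P/Q)$ has the same oscillation, and $0$ lies between its minimum and maximum. ∎

*Proof of Theorem 5(a).* For each $i$, apply Theorem 2 with input $X_{\sim i}$, label $X_i$, accuracy $\epsilon/(4n)$ and failure probability $1/(100n)$. Call the result $\hat v_i$, and output

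$$\hat F(x)=\sum_{i=1}^n(1+x_i)\,\hat v_i(x_1,\dots,x_{i-1},-1,\dots,-1).$$

With $\partial_iF$ in place of $\hat v_i$, the sum telescopes to $F(x)-F(-1,\dots,-1)$. So $\hat F$ is uniformly within $\epsilon/2$ of this function. Normalization costs at most another $\epsilon/2$. ∎

### C.2 The Regime $\lambda_1\lambda_2\le1$

**Lemma 4.** *Let $n\ge3$ and $Q\propto e^G$. Suppose that for all $i$,*

$$\|\partial_iG\|_\infty\le B',\qquad\sum_{k\ne i}\|\partial_i\partial_kG\|_\infty\le1+1/n.$$

*Then $\mathrm{TV}(P,Q)^2\le e^{4B'}n\,\mathcal L(P,Q)$ for every distribution $P$.*

*Proof.* The distribution $Q'\propto e^{(1-2/n)G}$ has Dobrushin influence sums at most $1-1/n$. By path coupling, its Glauber dynamics contracts Hamming distance by a factor $1-1/n^2$. Its spectral gap is therefore at least $1/n^2$ [LP17, Theorem 13.1]. Equivalently, for all $\phi$,

$$\operatorname{Var}_{Q'}\phi\le n\sum_i\mathbb E_{Q'}\operatorname{Var}_{Q'}(\phi\mid X_{\sim i}).$$

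Every term here is a minimum of mean squared errors, and $\log(Q/Q')$ has oscillation at most $4B'$. So the same inequality holds for $Q$ with constant $e^{4B'}n$.

Take $\phi=\sqrt{P/Q}$. Let $A=\sum_x\sqrt{P(x)Q(x)}$, and let $A_i$ be the same affinity between the two conditional laws of $X_i$. The left side is $1-A^2\ge\mathrm{TV}(P,Q)^2$. The $i$th term on the right is $\mathbb E_P(1-A_i^2)$. Finally, $1-A_i^2\le-2\log A_i$, which is at most the conditional KL divergence by Jensen's inequality. ∎

*Proof of Theorem 4(a).* Since $f_\beta$ is 1-Lipschitz, (1) shows that the energy of $Q$ satisfies $\|\partial_i\partial_kG\|_\infty\le\sum_j|\tanh W_{ij}||W_{kj}|$. The sum over $k$ is at most $\lambda_1\lambda_2\le1$, so Lemma 4 applies. ∎

*Proof of Theorem 5(b).* Let $\xi=c\epsilon^2/n^2$ for a small constant $c$, and let $D=O(\log(1/\xi))$. Minimize the sum of the empirical logistic losses of the predictors $\partial_iG$, to accuracy $\xi$, over polynomials $G$ of degree at most $D$ and numbers $C_{ik}$. The constraints are

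$$|\partial_iG|\preceq2B,\qquad\|\partial_iG\|_{\rm coef}\le2B\,3^{D+1},\qquad|\partial_i\partial_kG|\preceq C_{ik},\qquad\sum_{k\ne i}C_{ik}\le1+\frac1{2n}.$$

We exhibit a good feasible point. Approximate $\operatorname{sech}^2(h_j+\cdot)=f_0'(h_j+\cdot)$ by Bernstein's theorem and integrate twice. This gives $p_j$ of degree at most $D$ whose first two derivatives are within $\xi$ of those of $\log\cosh(h_j+\cdot)$ on $[-\lambda_2,\lambda_2]$. Set

$$G^*(x)=\langle b,x\rangle+\sum_jp_j(\langle W_j,x\rangle).$$

Then $\|\partial_i(G^*-F)\|_\infty\le B\xi$.

The $j$th term of $\partial_iG^*$ is a univariate polynomial in $\sum_{l\ne i}W_{lj}x_l$. It is bounded by $2|W_{ij}|$ on the whole interval spanned by that linear form. Similarly, the $j$th term of $\partial_i\partial_kG^*$ is a polynomial in $\sum_{l\ne i,k}W_{lj}x_l$, bounded on the corresponding interval by $(|\tanh W_{ij}|+\xi|W_{ij}|)|W_{kj}|$. Since $\lambda_1\lambda_2+\xi B\lambda_2\le1+1/(2n)$, Lemma 1 shows that $G^*$ is feasible.

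By (L1) and (L2), $\xi^{-O(1)}$ samples ensure $\mathcal L(P,\hat P)=O(n\xi)$. Lemma 4 then gives $\mathrm{TV}(P,\hat P)^2=O(n^2\xi)\le\epsilon^2$. ∎

### C.3 Maximum Likelihood

*Proof of Theorem 6(a).* Hidden unit $j$ contributes $\|W_j\|_1\,\phi_j(\langle u_j,x\rangle)$ to the energy, where $\|u_j\|_1=1$ and $\phi_j$ is convex and 1-Lipschitz. On $[-1,1]$,

$$\phi_j(s)=\phi_j(-1)+\phi_j'(-1)(s+1)_++\int_{-1}^1(s-r)_+\,\phi_j''(r)\,dr.$$

Thus, up to a constant, every bounded energy is a signed mixture of total mass at most $3Bn$ of ramps $(\langle u,x\rangle-r)_+$ with $\|u\|_1,|r|\le1$. By symmetrization and contraction, the expected largest deviation between the empirical and true means of a ramp is $O(\sqrt{\log n/m})$ [SB14, Chapter 26].

Let $\hat P$ maximize the average log-likelihood over bounded RBMs to within $\epsilon^2$. With probability $0.99$,

$$\mathrm{KL}(P\|\hat P)\le(\mathbb E-\hat{\mathbb E})(F-\hat F)+\epsilon^2\le O\big(n\sqrt{\log n/m}\big)+\epsilon^2.$$

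Pinsker's inequality completes the proof. ∎

## D Matching Lower Bounds for RBMs

Assume $\lambda_1\lambda_2>1$, and fix a rational $\rho$ with $\lambda_2^{-2}<\rho<\lambda_1/\lambda_2$.

### D.1 Preliminaries: Blocks with Two Phases

A *block* consists of $N$ visible units joined to $\rho N$ hidden units, with all weights equal to $\lambda_2/N$. We take $N$ large with $\rho N$ an integer. If $s$ is the average of the visible units, the law of the block is $\nu\propto\cosh(\lambda_2s)^{\rho N}$.

Up to a factor $N+1$, the probability of a value $s$ is proportional to $e^{N\Phi(s)}$, where $\Phi$ is even and

$$\Phi'(s)=\rho\lambda_2\tanh(\lambda_2s)-\tanh^{-1}s.$$

On $[0,1)$, this derivative is strictly concave, starts at $0$ with positive slope, and tends to $-\infty$. It therefore has a unique positive zero $s_*$, and $\Phi''(s_*)<0$. It follows that $\Phi(s)\le\Phi(s_*)-c(|s|-s_*)^2$. With $I_\pm=\{s:|s\mp s_*|\le N^{-1/4}\}$, we obtain

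$$\nu(s\notin I_+\cup I_-)\le e^{-\Omega(\sqrt N)}.\tag{2}$$

Let $\nu_\pm$ be $\nu$ conditioned on $s\in I_\pm$. It can be sampled in polynomial time by first drawing $s$.

Now take $k$ blocks $x^{(1)},\dots,x^{(k)}$, with vector of averages $s$ and vector of signs $\sigma$. An *overlay* is a function

$$V(s)=\text{const}+\langle b,s\rangle+\sum_j\log\cosh(h_j+\langle a_j,s\rangle),\qquad\|a_j\|_1\le\lambda_2.$$

Its *size* is $\|b\|_1+\sum_j\|a_j\|_1$. Let $P_V\propto\nu^{\otimes k}e^V$, and let $E$ be the event that every block average lies in $I_+\cup I_-$.

**Lemma 5.** *Suppose $k$ and the size of $V$ are at most $N^{1/8}$. For large $N$, $P_V$ is a $(\lambda_1,\lambda_2)$-bounded RBM with $P_V(E^c)\le e^{-\Omega(\sqrt N)}$. On $E$,*

$$P_V(x)\propto e^{V(s_*\sigma)}\,e^{\Delta_V(x)}\prod_l\nu_{\sigma_l}(x^{(l)}),\tag{3}$$

*where $\Delta_V(x)=V(s)-V(s_*\sigma)$ satisfies $|\Delta_V|\le N^{-1/8}$.*

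*Proof.* Each hidden unit has norm at most $\lambda_2$. Each visible unit has norm at most $\rho\lambda_2+N^{-7/8}\le\lambda_1$. The function $V$ is $N^{1/8}$-Lipschitz in $\ell_\infty$, which bounds $\Delta_V$. It also gives $P_V\le e^{2N^{1/8}}\nu^{\otimes k}$, so (2) bounds $P_V(E^c)$. Formula (3) follows from $\nu(I_+)=\nu(I_-)$. ∎

### D.2 A Flat Switch Made of Hidden Units

The hidden units of an RBM all enter the energy with coefficient $+1$, so linear combinations as in Lemma 3 are not available. We instead encode the hidden biases as the roots of a polynomial and perturb that polynomial.

**Lemma 6.** *There is a constant $C_0\ge2$ with the following property. For every integer $t\ge1$ and every $\theta>0$, there are one-block overlays $U_0,U_1$ with nonnegative weights and size at most $C_0t(1+\theta C_0^t)$, such that $U_0(s_*)=U_0(-s_*)$ and*

$$|U_1(s)-U_0(s)\mp\theta|\le\theta\,\big(C_0|s\mp s_*|\big)^t\qquad\text{for all }s\in[-1,1].$$

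*Proof.* Put $u_*=\tanh(\lambda_2s_*)$, $q=q_{2t}$ and $\omega(u)=(u^2-u_*^2)^t$. Let $r$ be the polynomial of degree less than $2t$ such that $r\mp q$ vanishes to order $t$ at $\pm u_*$. By Hermite's interpolation formula,

$$r(u)=\sum_\pm\frac{\pm1}{2\pi i}\oint_{|\zeta\mp u_*|=u_*/2}\frac{\omega(\zeta)-\omega(u)}{(\zeta-u)\,\omega(\zeta)}\,q(\zeta)\,d\zeta.$$

On the contours, $|\omega(\zeta)|\ge(u_*^2/2)^t$. Estimating the integrals for $|u|=4$ and using the maximum principle, we get $|r|,|q|\le C_1^t$ on $|u|\le4$ for a constant $C_1\ge1$. Now apply the Schwarz lemma to $r\mp q$ on the disc of radius $3$ about $\pm u_*$. Since $q\ge1$ on $[-1,1]$, this gives

$$|r/q|\le C_1^t,\qquad|r(u)/q(u)\mp1|\le\big(C_1|u\mp u_*|\big)^t\qquad\text{on }[-1,1].\tag{4}$$

Let $R=\lceil2\theta C_1^t\rceil$, $\eta=\tanh(\theta/R)$ and $p=q+\eta r$. Then $\eta C_1^t\le1/2$. The polynomial $q$ alternates between $1$ and $-1$ at $2t+1$ points of $[-4,-2]$, and $p$ has the same signs at those points. Hence all $2t$ roots of $p$ lie in $(-4,-2)$, as do those of $q$.

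To a root $-\zeta$, associate a hidden unit with bias $h=\tanh^{-1}(1/\zeta)$. Then

$$\cosh(h+y)=\sinh(h)\cosh(y)\,(\tanh y+\zeta).$$

Let $U_0$ consist of $R$ copies of $\log\cosh(h+\lambda_2s)$ for each root of $q$. Define $U_1$ in the same way from $p$. The factors $\cosh y$ cancel in the difference. With $u=\tanh(\lambda_2s)$ and suitable additive constants,

$$U_1(s)-U_0(s)=R\log\Big(1+\eta\,\frac{r(u)}{q(u)}\Big)-\frac R2\log(1-\eta^2).$$

As a function of $z=r/q$, the right side equals $\pm\theta$ at $z=\pm1$. On $|z|\le C_1^t$ it has Lipschitz constant at most $2R\eta\le2\theta$. By (4), the error is therefore at most $2\theta(C_1\lambda_2|s\mp s_*|)^t$.

Finally, subtract the same linear function from both overlays so that $U_0(s_*)=U_0(-s_*)$. Its slope is at most $2tR\lambda_2$ in absolute value, so both sizes are at most $4tR\lambda_2$. ∎

*Proof of Theorem 4(c).* Use one block with $N=n-O(1)$, leaving the other visible units isolated. Apply Lemma 6 with

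$$\theta=4\epsilon,\qquad t=\Big\lfloor\frac{\log(n/\epsilon)}{20\log C_0}\Big\rfloor.$$

Both $t$ and $\theta C_0^t$ are $O(n^{1/20})$. The overlays thus have size $O(n^{1/10})$, and Lemma 5 applies to $P=P_{U_0}$ and $Q=P_{U_1}$.

Condition on $E$. By (3), the log-odds of $\sigma=+1$ under $P$ is $o(1)$. By Lemma 6, the log-odds under $Q$ is larger by $(2+o(1))\theta$. The two probabilities therefore differ by $(\frac12+o(1))\tanh\theta\ge(\frac32+o(1))\epsilon$. Since $E^c$ has probability $o(\epsilon)$ under both laws, $\mathrm{TV}(P,Q)\ge\epsilon$.

If $x\in E$, then $x$ and all its neighbors have averages within $2N^{-1/4}$ of $\sigma s_*$. So the prediction networks of $P$ and $Q$ differ at $x$ by at most $\theta(2C_0N^{-1/4})^t\le n^{-t/5}$. Elsewhere they differ by at most $2B$. By (L1),

$$\mathcal L(P,Q)\le n\big(n^{-2t/5}+2B^2e^{-\Omega(\sqrt n)}\big)\le n^{-c'\log(n/\epsilon)}.\qquad∎$$

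### D.3 A Lower Bound for All Efficient Learners

Let $\mathbb G_1,\mathbb G_2$ be groups of prime order $p\ge2^\ell$ with a nondegenerate bilinear pairing. Elements have unique encodings. Membership tests, group operations and the pairing take time $\mathrm{poly}(\ell)$. Write $[x]_i$ for the generator of $\mathbb G_i$ raised to the power $x$, entrywise for matrices.

**Assumption 2 (subexponential SXDH).** There are such groups and a constant $\alpha>0$ for which the following holds for $i=1,2$. Circuits of size $2^{\ell^\alpha}$ have advantage $o(1)$ in distinguishing $[x,y,xy]_i$ from $[x,y,z]_i$, where $x,y,z\in\mathbb F_p$ are uniform.

The assumption provides a set that is easy to recognize and to sample, but whose size is hidden. Let $\mathcal D_{r,r'}$ be the law of $([\mathsf A]_1,[\mathsf B]_2)$, where $(\mathsf A,\mathsf B)$ is a uniform pair of $3\times2$ matrices over $\mathbb F_p$ with ranks $r,r'$ and $\mathsf A^\top\mathsf B=0$.

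**Lemma 7.** *Under Assumption 2, circuits of size $2^{\ell^{\alpha/2}}$ have advantage $o(1)$ in distinguishing $\mathcal D_{1,2}$ from $\mathcal D_{2,1}$.*

*Proof.* The group $GL_3\times GL_2\times GL_2$ acts by $(\mathsf A,\mathsf B)\mapsto(\mathsf{GAR},\mathsf G^{-\top}\mathsf{BR}')$, and the action can be computed on encodings. It is transitive on pairs of given ranks. Indeed, $GL_3$ is transitive on the flags $\operatorname{col}\mathsf A\subseteq(\operatorname{col}\mathsf B)^\perp$, and $GL_2$ is transitive on matrices with a given column space.

Given a challenge $[x,y,z]_1$, apply a random group element to

$$\mathsf A=\begin{pmatrix}1&x\\y&z\\0&0\end{pmatrix},\qquad\mathsf B=\begin{pmatrix}0&0\\0&0\\1&0\end{pmatrix}.$$

The result has law $\mathcal D_{1,1}$ if $z=xy$ and law $\mathcal D_{2,1}$ otherwise, so these two laws are indistinguishable. Exchanging the two groups shows the same for $\mathcal D_{1,1}$ and $\mathcal D_{1,2}$. ∎

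*Proof of Theorem 6(b).* We turn a learner into a distinguisher between $\mathcal D_{1,2}$ (case $j=0$) and $\mathcal D_{2,1}$ (case $j=1$). Let

$$Z=\{[z]_2:z\in\mathbb F_p^3,\ \mathsf A^\top z=0\}.$$

The pairing decides membership in $Z$. In both cases the columns of $[\mathsf B]_2$ generate $Z$, so we can sample it uniformly. In case $j$, $|Z|=p^{2-j}$.

*Encoding the set.* Take a circuit of AND and NOT gates that accepts $(\sigma_1,z)$ in exactly two situations: $\sigma_1=+1$ and $z\in Z$, or $\sigma_1=-1$ and $z$ is the all-zero string. Let $k=\mathrm{poly}(\ell)$ be its number of wires, so that $k\ge\log_2p$.

In $\{0,1\}$ variables, assign the following penalties:

- $yy'-2yw-2y'w+3w$ to a gate $w=y\wedge y'$;
- $(y+w-1)^2$ to a gate $w=\neg y$;
- $1-w$ to the output wire $w$.

Four times their sum is a quadratic polynomial $H(\sigma)$ on $\{\pm1\}^k$, with integer coefficients of total absolute value $O(k)$. It vanishes on accepting computations and is at least $1$ elsewhere.

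Use one block for each wire, and put $\tau=\frac12\log\cosh(\lambda_2s_*)$. At $s=s_*\sigma$, the hidden unit $\log\cosh(\lambda_2(s_l\pm s_{l'})/2)$ equals $\tau(1\pm\sigma_l\sigma_{l'})$. Let $K=\lceil2k/\tau\rceil$. Copies of these units, together with a linear term, give an overlay $V_H$ of size $O(k^2)$ with $V_H(s_*\sigma)=-K\tau H(\sigma)$.

*The two machines.* Let $N=\Theta(k^{40})$ and $n=kN$. Take $U_0,U_1$ from Lemma 6 with $\theta=\frac12\log p$ and $t=\lfloor\log N/(20\log C_0)\rfloor$. Define

$$V_j(s)=V_H(s)-2\theta s_1/s_*+U_j(s_1).$$

These overlays have size $O(k^3\log k)\le N^{1/8}$, so Lemma 5 applies. Up to an additive constant,

$$V_j(s_*\sigma)=-K\tau H(\sigma)-(2-j)\theta\sigma_1.$$

In case $j$, our target is $P=P_{V_j}$. Each $\sigma$ with $H(\sigma)\ne0$ has weight $e^{V_j(s_*\sigma)}$ at most $e^{-2k}$ times that of the accepting computation with $\sigma_1=-1$. So the event $E\cap\{H=0\}$ fails with probability at most $e^{-k}+e^{-\Omega(\sqrt N)}$.

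Since $|Z|=e^{2(2-j)\theta}$, these weights induce a law $\pi$ on accepting computations that has the same description in both cases. Namely, $\sigma_1$ is a fair sign, and $z$ is uniform in $Z$ when $\sigma_1=+1$.

*Sampling without knowing the case.* Draw $\sigma\sim\pi$ and then $x^{(l)}\sim\nu_{\sigma_l}$ for each $l$. Accept with probability $e^{\Delta_{V_0}(x)-1}\in[e^{-2},1]$, and otherwise repeat. Computing with polynomially many bits makes rounding errors negligible.

With $\Delta_{V_j}$ in place of $\Delta_{V_0}$, formula (3) shows that this procedure would sample $P$ conditioned on $E\cap\{H=0\}$. On $E$, Lemma 6 gives

$$|\Delta_{V_1}-\Delta_{V_0}|\le\theta\,(C_0N^{-1/4})^t=n^{-\Omega(\log n)}.$$

So in both cases the sampler is within $n^{-\Omega(\log n)}$ of $P$. For small $c$, a list of $n^{c\log n}$ simulated samples is within $o(1)$ of a genuine one. Run the learner on it to obtain $\hat F$.

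*Reading off the case.* Let $F_0$ be the energy of $P_{V_0}$, which we can compute. Draw fresh samples $X^+$ and $X^-$ conditioned on $\sigma_1=+1$ and $\sigma_1=-1$ respectively, and compute

$$\Gamma=(\hat F-F_0)(X^+)-(\hat F-F_0)(X^-).$$

By Lemma 6, in case $j$,

$$\Gamma=2j\theta+o(1)+\log\frac{\hat P}{P}(X^+)-\log\frac{\hat P}{P}(X^-).$$

Suppose $\mathrm{TV}(\hat P,P)\le1/20$. Then the set where $\hat P/P\notin[1/11,11]$ has $P$-measure at most $(1.1+0.1)/20=0.06$. Each value of $\sigma_1$ has probability $\frac12+o(1)$, so both fresh samples avoid this set with probability at least $0.88-o(1)$. On that event $|\Gamma-2j\theta|\le5$.

Since $\theta\to\infty$, testing whether $\Gamma>\theta$ identifies $j$ with probability at least $\frac23\cdot0.88-o(1)>0.58$ in each case. The distinguisher runs in time $2^{O(n^c)}$, and $n=\mathrm{poly}(\ell)$. For small enough $c$, this contradicts Lemma 7. ∎
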